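# Probability of Underfitting in Cox Proportional Hazards Model: A Transition at Hazard Ratio Three

Claude

*Autonomous unpublished manuscript*

SUMMARY: Information criteria based on the partial likelihood retain every true covariate with probability tending to one. We ask how fast the probability of dropping a true covariate decays, and whether another consistent method could make it decay faster. Suppose that a binary covariate with hazard ratio $r>1$ is assigned at random to half of $n$ completely followed subjects. The best possible exponential rate is $\{2r^{1/2}/(1+r)\}^n$. When this covariate is the only candidate, we prove that the generalized information criterion attains this rate if and only if $r\leqslant3$. Other covariates can move the threshold only slightly. The rate is attained for $r\leqslant2.9$ in the presence of any $o(n)$ bounded covariates, and no fixed set of covariates restores it for $r>3$. If follow-up stops at a fixed time, the two-sample criterion is suboptimal at every hazard ratio.

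KEY WORDS: Cox proportional hazards model; error exponent; generalized information criterion; Hardy's inequality; Hodges–Lehmann efficiency; log-rank test.

## 1. Introduction

A variable selection method can err by including an irrelevant covariate or by dropping a relevant one. The first error is controlled by the penalty. The second depends on how well the method uses the information in the data. For the Cox model, Luo et al. (2015) proved consistency of an extended Bayesian information criterion, and Bradic et al. (2011) gave non-asymptotic bounds for penalized estimators. Ni & Cai (2017) found a range of penalty coefficients over which the generalized information criterion (GIC) is consistent with a diverging number of parameters. They control underfitting through the Kullback–Leibler distance $\delta_n$ from the true model to the underfitted models. In their simulations with weak signals, the consistent criteria fail mainly by dropping true covariates. These results do not determine the exponential rate of that error, or say whether it could be improved.

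Such questions have been studied in parametric problems. Finesso et al. (1996) and Chambaz (2006) obtained underestimation exponents in order selection, and Li et al. (2018) obtained Chernoff indices for likelihood ratio tests between separate families. In testing, the exponent of the type II error is the index of Hodges & Lehmann (1956). Brown (1971) showed that a likelihood ratio test may need an enlarged alternative to be optimal. Tests of Kolmogorov–Smirnov type attain the optimal index (Kallenberg & Kourouklis, 1992; Nikitin, 1995). For linear rank tests, Nikitin (1995) obtained the index locally, as the alternative approaches the null hypothesis. We know of no exact value for the log-rank test or the partial likelihood at a fixed hazard ratio.

In this paper we show that, for a randomized binary covariate under complete follow-up, the partial likelihood is exactly optimal over an interval of hazard ratios and strictly suboptimal beyond it.

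## 2. Underfitting by the Generalized Information Criterion

Subject $i$ has a binary covariate $Z_i$ and a vector $W_i$ of $d_n-1$ further time-independent covariates. Given the covariates, the failure times $T_i$ are independent with hazards
$$h_0(t)\exp(\beta_0Z_i+\gamma_0^TW_i).$$
The hazard ratio $r=e^{\beta_0}$ is fixed, and $Z$ is coded so that $r>1$. Let $\ell_n(\beta,\gamma)$ be the log-partial likelihood on a parameter space $\mathscr B$. For a set $\alpha$ of covariates, let $\mathscr B_\alpha$ consist of the parameters that vanish outside $\alpha$, and put
$$\mathrm{GIC}(\alpha)=\frac1n\Big\{-\max_{\mathscr B_\alpha}\ell_n+a_n|\alpha|\Big\}.\tag{1}$$
This is the criterion denoted $\mathrm{GIC}^*$ by Ni & Cai (2017). We minimize it over all subsets, and write $\mathscr M_n$ for the event that the selected model omits $Z$.

We compare (1) with all *valid* selection methods. These are the methods that omit $Z$ with probability tending to one when $\beta_0=0$, whatever the baseline hazard. They need not be based on ranks, and they may use the value of $\gamma_0$.

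## 3. Notations and Regularity Conditions

We use the following conditions.

(A) Given $W_1,\dots,W_n$, the set $\{i:Z_i=1\}$ is uniformly distributed over the subsets of size $np$. Here $p\in(0,1)$ is fixed, and $n$ runs through values for which $np$ is an integer.

(B) There is no censoring, and the cumulative baseline hazard $H_0$ is a continuous increasing bijection of $[0,\infty)$.

(C) For constants $C_1$ and $L$, we have $|W_{ij}|\leqslant C_1$, $\mathscr B=\{(\beta,\gamma):|\beta|+\|\gamma\|_1\leqslant L\}$ and $|\beta_0|+\|\gamma_0\|_1+1\leqslant L$.

(D) $d_n=o(n)$, $a_n\to\infty$ and $a_n=o(n)$.

(E) The dimension $d_n$ and the vector $\gamma_0$ are fixed. The $W_i$ are independent draws from a fixed law with positive definite covariance matrix.

Condition (A) describes a randomized treatment. It also describes a Bernoulli covariate independent of $W$, conditionally on its total. Condition (B) is dropped in Theorem 5. Condition (C) corresponds to Conditions (C) and (F) of Ni & Cai (2017). Condition (E) is used only for lower bounds on $\mathrm{pr}(\mathscr M_n)$, and it is void when $d_n=1$. Elsewhere the $W_i$ may be collinear, and any number of them may be active.

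Let $q=1-p$ and define
$$\rho=\log(q+pr)-p\log r,\qquad \theta=\frac{r-1}{q+pr}.$$
Then $\theta\leqslant1$ exactly when $r\leqslant1+1/q$. For $p=1/2$ this bound is $3$, and $\rho=\log\cosh(\beta_0/2)$. We also use
$$\phi(y)=y-\log(1+y),\qquad \psi(x)=px+\log(q+pe^{-x}).$$

Under Condition (B), the gradient of $\ell_n$ at $(0,\gamma)$ is $\sum_i(Z_i,W_i)\{1-\hat R_i(\gamma)\}$, where
$$\hat R_i(\gamma)=\sum_{l:T_l\leqslant T_i}\frac{\exp(\gamma^TW_i)}{\sum_{m:T_m\geqslant T_l}\exp(\gamma^TW_m)},\qquad\sum_i\hat R_i(\gamma)=n.$$

## 4. Exponential Rates of the Generalized Information Criterion

This section states the results, and the proofs are in the Supporting Materials. We first identify the best possible rate. Define
$$\mathrm{KS}_n=\sup_{t,\gamma,x}\Big|\frac1n\sum_{i=1}^n(Z_i-p)I(T_i>t,\ \gamma^TW_i>x)\Big|,\qquad \eta_n^2=\frac{d_n\log(en/d_n)+\log n}{n}.$$

THEOREM 1: *Under Conditions (A) to (D), every valid method omits $Z$ with probability at least $\exp\{-n\rho-o(n)\}$. The method that retains $Z$ when $\mathrm{KS}_n>\eta_n$ is valid and attains this rate for every $r>1$.*

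Theorem 1 adapts Stein's lemma and the optimality of Kolmogorov–Smirnov tests cited above. The exponent $\rho$ is a Kullback–Leibler distance from the underfitted models to the true one, in the direction opposite to $\delta_n$. We call a method *efficient* if it omits $Z$ with probability at most $\exp\{-n\rho+o(n)\}$.

The next lemma is the only property of (1) needed to prove efficiency.

LEMMA 1: *Assume Conditions (B) to (D) and $\theta\leqslant1$. There are constants $\epsilon_n\to0$ such that, on $\mathscr M_n$, some $\gamma$ with $\|\gamma\|_1\leqslant L$ satisfies*
$$\sum_{i=1}^n\{\theta Z_i+(\gamma_0-\gamma)^TW_i\}\{1-\hat R_i(\gamma)\}\leqslant n\epsilon_n.\tag{2}$$
*The same holds when $Z$ is omitted by a local maximizer over $\mathscr B$ of $\ell_n(b)-n\sum_jP_\lambda(|b_j|)$, where $P_\lambda$ is $\lambda$-Lipschitz, $\lambda\in[0,\lambda_n]$ is chosen in any way, and $\lambda_n\to0$.*

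The efficiency statements below therefore also cover the Lasso, SCAD and MCP estimators tuned over $[0,\lambda_n]$. We begin with two samples, where $U=\ell_n'(0)$ is the log-rank statistic.

THEOREM 2: *Under Conditions (A) to (D), let $d_n=1$ and $r\leqslant1+1/q$. Then, for every $n$ and $x$,*
$$\mathrm{pr}(U\leqslant x)\leqslant(en)^{1+1/q}\exp(\theta x-n\rho).$$
*Consequently the generalized information criterion is efficient.*

In particular, the log-rank test has the optimal Hodges–Lehmann index in this range.

With other covariates present, an unlikely sample can also distort their fitted coefficients. The next theorem shows that this costs at most a small part of the range.

THEOREM 3: *Under Conditions (A) to (D), if $p=1/2$ and $r\leqslant2.9$, then the generalized information criterion is efficient.*

For example, suppose that a fixed number of covariates are active. Let each be binary, balanced and independently randomized, with fixed hazard ratio in $[1/2.9,\,2.9]$. If $\beta_{\min}$ is the smallest nonzero coefficient in absolute value, then GIC underfits with probability at most $\{\cosh(\beta_{\min}/2)\}^{-n+o(n)}$. No consistent method has a larger exponent.

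THEOREM 4: *Under Conditions (A) to (E), $\limsup\{-n^{-1}\log\mathrm{pr}(\mathscr M_n)\}\leqslant\rho$. The inequality is strict if $p\geqslant1/2$ and $r>1+1/q$.*

Theorems 2 and 4 locate the two-sample transition exactly.

COROLLARY 1: *Under Conditions (A) to (D), let $d_n=1$ and $p\geqslant1/2$. Then $-n^{-1}\log\mathrm{pr}(\mathscr M_n)\to\rho$ if and only if $r\leqslant1+1/q$. For equal groups the condition is $r\leqslant3$.*

The value $3$ has an informal explanation. The composition of a risk set is a running average of the labels of the last subjects to fail. To second order, unbalanced risk sets gain likelihood in proportion to the squares of these averages, and lose entropy in proportion to the squares of the terms averaged. The best constant comparing the two sums is the $4$ in the inequality of Hardy (1920). This suggests the threshold $4pq\theta^2=1$, which is $r=3$ for equal groups. For $p>1/2$, Corollary 1 shows that the transition comes earlier than this approximation predicts.

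Exact efficiency depends on complete follow-up.

THEOREM 5: *Assume Conditions (A), (C) and (D) with $d_n=1$. Measure time so that $(q+pr)H_0(t)=t$, and let follow-up stop at $\tau\in(0,\infty)$. Then Theorem 1, with $t\leqslant\tau$ in $\mathrm{KS}_n$, holds with $\rho$ replaced by*
$$\rho_\tau=-\log\{e^{-\rho}(1-e^{-\tau})+e^{-\tau}\}.$$
*For every $r>1$, however, $\limsup\{-n^{-1}\log\mathrm{pr}(\mathscr M_n)\}<\rho_\tau$.*

## 5. Discussion

Every valid method is misled by samples in which the two groups have the same survival distribution. The partial likelihood is also misled by samples in which the hazards cross and the score cancels. Up to the threshold, the second kind of sample is no more likely than the first on the exponential scale. Beyond it, the second kind dominates. No choice of $a_n$ allowed by Condition (D) changes this. Adding $Z$ to the selected model whenever $\mathrm{KS}_n>\eta_n$ removes the loss, and under $\beta_0=0$ it changes the selection with vanishing probability.

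Our construction uses only the last survivors, so we expect the loss just above the threshold to be very small. For large $r$ it is a fixed fraction of the exponent. To see this, take $d_n=1$ and $p=1/2$. Let $j$ low-risk subjects fail first, then all high-risk subjects, and then the rest. By (S3) below, this sequence of labels has probability at least $2^{-n}r^{-j}$. If $j/n\to\mu$, then
$$U/n\to(1-\mu)\log(1-\mu)-(1/2-\mu)\log(1/2-\mu),$$
which changes sign between $\mu=0.35$ and $\mu=0.36$. In this range $U$ changes by $O(1)$ with each step in $j$. Some $j$ therefore gives $U=O(1)$, and $Z$ is omitted because $-\ell_n''$ has order $n$. The exponent of GIC is thus at most $0.36\log r+\log2$, whereas $\rho\geqslant0.5\log r-\log2$.

We have not settled the range $2.9<r\leqslant3$ in the presence of other covariates, nor the exact threshold for $p<1/2$. The strict loss in Theorem 4 is proved in fixed dimension only.

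## References

ANDERSEN, P. K. & GILL, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–1120.

BOBKOV, S. & LEDOUX, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* **107**, 383–400.

BRADIC, J., FAN, J. & JIANG, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092–3120.

BROWN, L. D. (1971). Non-local asymptotic optimality of appropriate likelihood ratio tests. *Ann. Math. Statist.* **42**, 1206–1240.

CHAMBAZ, A. (2006). Testing the order of a model. *Ann. Statist.* **34**, 1166–1203.

FINESSO, L., LIU, C.-C. & NARAYAN, P. (1996). The optimal error exponent for Markov order estimation. *IEEE Trans. Inform. Theory* **42**, 1488–1497.

HARDY, G. H. (1920). Note on a theorem of Hilbert. *Math. Z.* **6**, 314–317.

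HODGES, J. L. & LEHMANN, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27**, 324–335.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

KALLENBERG, W. C. M. & KOUROUKLIS, S. (1992). Hodges–Lehmann optimality of tests. *Statist. Probab. Lett.* **14**, 31–38.

LI, X., LIU, J. & YING, Z. (2018). Chernoff index for Cox test of separate parametric families. *Ann. Statist.* **46**, 1–29.

LUO, S., XU, J. & CHEN, Z. (2015). Extended Bayesian information criterion in the Cox model with a high-dimensional feature space. *Ann. Inst. Statist. Math.* **67**, 287–311.

NI, A. & CAI, J. (2017). Tuning parameter selection in Cox proportional hazards model with a diverging number of parameters. Memorial Sloan-Kettering Cancer Center, Dept. of Epidemiology & Biostatistics Working Paper 36.

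NIKITIN, Y. (1995). *Asymptotic Efficiency of Nonparametric Tests*. Cambridge University Press.

SAUER, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13**, 145–147.

SAVAGE, I. R. (1956). Contributions to the theory of rank order statistics: the two-sample case. *Ann. Math. Statist.* **27**, 590–615.

TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.

## Supporting Materials

The letters $C$ and $c$ denote positive constants that do not depend on $n$. In the proofs of Theorems 1 to 3 we condition on the $W_i$, and all bounds are uniform in them.

Neither $\ell_n$ nor $\mathrm{KS}_n$ depends on the time scale, so we take $(q+pr)H_0(t)=t$. Put $A_i=\exp(\gamma_0^TW_i)$ and $X_i=A_iT_i$. Given the covariates, $X_i$ is exponential with rate $r^{Z_i}/(q+pr)=1+\theta(Z_i-p)$.

Let $P$ be the law in which the $Z_i$ are instead independent Bernoulli($p$) variables, independent of $W$. Let $P_*$ be the same law except that each $X_i$ has rate one. Thus $P_*$ is a Cox model in which $Z$ is inactive. For one subject,
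$$\log(dP/dP_*)=-\rho+(Z-p)(\beta_0-\theta X).\tag{S1}$$
The actual law of the sample is $P$ conditioned on $\sum_iZ_i=np$, an event of probability at least $1/(n+1)$. Hence, for $f\geqslant0$,
$$E(f)\leqslant(n+1)e^{-n\rho}E_*\Big[f\exp\Big\{-\theta\sum_i(Z_i-p)X_i\Big\}\Big].\tag{S2}$$

*Proof of Theorem 1.* Take as null law $P_*$ conditioned on $\sum_iZ_i=np$. By (S1), the actual law has density $\exp\{-n\rho-\theta\sum_i(Z_i-p)X_i\}$ with respect to it. Under the null law the sum has mean zero and variance $npq$. So, with null probability tending to one, the sum is at most $n^{2/3}$ and a given valid method omits $Z$. This proves the lower bound.

By Sauer (1972), the supremum in $\mathrm{KS}_n$ involves at most $(n+1)(en/d_n)^{d_n}$ sets of subjects. When $\beta_0=0$, the labels are independent of $(T,W)$. The inequality of Hoeffding (1963) for sampling without replacement gives
$$\mathrm{pr}(\mathrm{KS}_n>\eta_n)\leqslant2(n+1)(en/d_n)^{d_n}\exp(-2n\eta_n^2)\to0,$$
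so the method is valid.

Fix $M>0$ and write $A\min(T,M)=\int_0^M\int_0^{C}I(T>t,A>a)\,da\,dt$. On the event $\mathrm{KS}_n\leqslant\eta_n$ we obtain $|\sum_i(Z_i-p)A_i\min(T_i,M)|\leqslant CMn\eta_n=o(n)$. By (S2),
$$\mathrm{pr}(\mathrm{KS}_n\leqslant\eta_n)\leqslant e^{-n\rho+o(n)}\prod_iE_*\exp\{-\theta(Z_i-p)A_i(T_i-M)_+\}.$$
By lack of memory, each factor is at most $1+e^{-A_iM}/(1-\theta p)$. The $A_i$ are bounded away from zero, so letting $M\to\infty$ completes the proof. □

*Proof of Lemma 1.* Let $\hat b=(0,\gamma)$ be the estimate in the selected model, and let $v$ be a vertex of $\mathscr B$. For $t\in[0,1]$, the point $\hat b+t(v-\hat b)$ lies in $\mathscr B$ and uses at most one additional covariate. The second derivative of $\ell_n$ along this segment is at least $-Cn$. Minimality of GIC therefore gives
$$t(v-\hat b)^T\nabla\ell_n(\hat b)-Cnt^2\leqslant a_n.$$
With $t=(a_n/n)^{1/2}$ we get $(v-\hat b)^T\nabla\ell_n(\hat b)\leqslant C(na_n)^{1/2}$. Taking convex combinations extends this to every $v\in\mathscr B$, and $v=(\theta,\gamma_0)$ gives (2).

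For a penalized local maximizer, the Lipschitz property gives directly $(v-\hat b)^T\nabla\ell_n(\hat b)\leqslant n\lambda\|v-\hat b\|_1\leqslant2Ln\lambda_n$. □

*Proof of Theorem 2.* Let $z_k$ be the label of the subject who fails when $k$ subjects are at risk. Put $S_k=z_1+\dots+z_k$, $\pi_k=S_k/k$ and $m=np$. As in Savage (1956), a sequence $z$ with $S_n=m$ has probability
$$\binom nm^{-1}\frac{r^m}{\prod_k\{1+(r-1)\pi_k\}}=\binom nm^{-1}\frac{e^{-n\rho}}{\prod_k\{1+\theta(\pi_k-p)\}}.\tag{S3}$$
We have $U=-\sum_k(\pi_k-p)$, and $\phi(\theta y)\leqslant\phi(y)$ because $\theta\leqslant1$. Therefore
$$E(e^{-\theta U})\leqslant e^{-n\rho}\binom nm^{-1}\sum_{z:S_n=m}\ \prod_{k=1}^n\frac{e^{\pi_k-p}}{q+\pi_k}.\tag{S4}$$

We compare the summand with an urn scheme. Let $b_k=(S_{k-1}+1)/k$, and draw $z_k=1$ with probability $b_k/(q+b_k)$ given $z_1,\dots,z_{k-1}$. A sequence with $S_n=m$ then has probability
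$$u(z)=\frac{q^{n-m}\,m!\,\prod_kk^{-z_k}}{\prod_k(q+b_k)}.$$
Since $b_k\leqslant\pi_k+1/k$, we have $\prod_k(q+b_k)/(q+\pi_k)\leqslant(en)^{1/q}$. Also
$$\sum_k\pi_k=\sum_iz_i\sum_{k=i}^n\frac1k\leqslant\sum_iz_i\log\frac ni+\log(en).$$
The summand in (S4) is thus at most $(en)^{1+1/q}\,u(z)\,n^me^{-m}/(m!\,q^{n-m})$.

The sequence $c_k=k^ke^{-k}/k!$ is decreasing, so
$$\binom nm^{-1}\frac{n^me^{-m}}{m!\,q^{n-m}}=\frac{c_n}{c_{n-m}}\leqslant1.$$
As $\sum_zu(z)\leqslant1$, we conclude that $E(e^{-\theta U})\leqslant(en)^{1+1/q}e^{-n\rho}$. Markov's inequality gives the stated bound. Efficiency follows because (2) reads $\theta U\leqslant n\epsilon_n$. □

The next two lemmas use integration by parts against an exponential weight. This device is familiar from Hardy's inequality and from the inequalities for the exponential law of Talagrand (1996) and Bobkov & Ledoux (1997). We set $0\log0=0$.

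LEMMA 2: *Let $0<\theta\leqslant38/39$. For a step function $m\geqslant0$ on $[0,\infty)$ with finitely many steps, put $g(x)=\int_0^x(1-m)$. Then*
$$\int_0^\infty m(x)\cosh\{\theta g(x)/2\}\exp\Big(-x-\int_0^xm\log m\Big)dx\leqslant1.$$

*Proof.* We first construct a continuously differentiable function $\Psi$ with $\Psi(0)=0$ and $s=\Psi'<1$ such that
$$\cosh(\theta y/2)\leqslant e^{\Psi(y)}[1-\phi\{-s(y)\}]\qquad\text{for all }y.\tag{S5}$$

For $y\leqslant0$, take $\Psi(y)=2\log\cosh(\theta y/2)$ and write $w=\tanh(\theta y/2)$. Then $s=\theta w\leqslant0$, so $\phi(-s)\leqslant w^2/2$. Now (S5) follows from $(1-w^2)^{1/2}\leqslant1-w^2/2$.

For $y\geqslant0$, take $s(y)=(1-e^{-\theta y})/2\in[0,1/2)$ and write $h=\phi(-s)$. The function $\Psi(y)+\log(1-h)-\log\cosh(\theta y/2)$ vanishes at zero and has derivative
$$s\Big[1-\theta\Big\{1+\frac{(1-2s)h}{2(1-s)(1-h)}\Big\}\Big].$$
It suffices to show that the fraction is at most $1/38$. Since $h\leqslant s^2/\{2(1-s)\}$, this holds if $39s^3-18s^2-4s+2\geqslant0$. The minimum of this cubic over $s\geqslant0$ is attained at $(18+\sqrt{792})/117$ and exceeds $0.015$. This proves (S5).

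Now let $F(x)=\exp[\Psi\{g(x)\}-x-\int_0^xm\log m]$, and evaluate $s$ at $g(x)$. The inequality $(1-s)/m+\log m\geqslant1+\log(1-s)$ gives
$$-F'=F\,(1-s+m\log m+sm)\geqslant F\,m\{1-\phi(-s)\},$$
which also holds where $m=0$. By (S5), $-F'$ dominates the integrand. The integral is therefore at most $F(0)=1$. □

*Proof of Theorem 3.* Here $\theta=2(r-1)/(r+1)\leqslant38/39$. Fix $\eta\in(0,1)$. The constants $C$ in this proof do not depend on $\eta$. We replace the fitted model by a member of a subexponential family, and then apply Lemma 2 to each member.

The $T_i$ are exponential with rates in $[1/C,C]$. We can therefore partition $[0,\infty)$ into intervals $I_1,\dots,I_J$, not depending on $n$, such that each $T_i$ falls in each interval with conditional probability at most $(e^{-\rho}/2)^{1/\eta}$. Let $D_j$ count the failures in $I_j$, and let $N_j$ count the subjects at risk at its left endpoint. A union bound over sets of subjects gives $\mathrm{pr}(\max_jD_j>\eta n)\leqslant Je^{-n\rho}$. The probability that some $T_i$ exceeds $e^{n^2/2}$, or lies within $e^{-n^2/2}$ of an endpoint, is at most $CJne^{-n^2/2}$. We discard these two events.

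The ball $\|\gamma\|_1\leqslant L$ has an $\eta$-net with at most $(1+2L/\eta)^{d_n}=e^{o(n)}$ points. Moving $\gamma$ to the net multiplies each $\hat R_i(\gamma)$ by $1+O(\eta)$. Hence, on $\mathscr M_n$ and for large $n$, some $\gamma$ in the net satisfies (2) with right side $C\eta n$.

For this $\gamma$, let $B_i=\exp(\gamma^TW_i)$ and let $e_{ij}$ be the length of $I_j\cap[0,T_i]$. Let $\kappa(t)$ equal $\kappa_j=D_j/\sum_iB_ie_{ij}$ on $I_j$, with $\kappa_j=0$ if $D_j=0$. Put $R_i=B_i\int_0^{T_i}\kappa$, so that $\sum_iR_i=n$.

Each failure in $I_j$ contributes one probability vector to $(\hat R_i)$ and one to $(R_i)$. Both vectors are supported on the $N_j$ subjects at risk at the start of $I_j$. Each is proportional to $B_iw_i$ for some weights $w_i\in[0,1]$ that equal one for the $N_j-D_j$ survivors of $I_j$. Their $L_1$ distance is therefore at most $CD_j/N_j$, a bound that is trivial when $D_j>N_j/2$. Treating separately the intervals with $N_j\geqslant\eta^{1/2}n$ and the rest, we get
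$$\sum_i|R_i-\hat R_i(\gamma)|\leqslant C\sum_{j:D_j>0}D_j^2/N_j\leqslant C\eta^{1/2}n.\tag{S6}$$

Define
$$m_i(x)=\frac{B_i}{A_i}\kappa(x/A_i),\qquad K_i=\log m_i(X_i)-\int_0^{X_i}m_i\log m_i.$$
Then $R_i=\int_0^{X_i}m_i$ and
$$\sum_iK_i=\sum_i(\gamma-\gamma_0)^TW_i(1-R_i)+\sum_{j:D_j>0}\Big(D_j-\kappa_j\sum_iB_ie_{ij}\Big)\log\kappa_j,$$
where the last sum is zero. Also $\sum_iZ_i(1-R_i)=-\sum_i(Z_i-p)R_i$. Thus (2) and (S6) imply
$$\sum_i\{K_i+\theta(Z_i-p)R_i\}\geqslant-C\eta^{1/2}n.\tag{S7}$$

For large $n$, every positive $\kappa_j$ satisfies $|\log\kappa_j|\leqslant n^2$. Rounding these logarithms to multiples of $n^{-3}$ changes the left side of (S7) by $O(1)$. So (S7) holds for one of $e^{o(n)}(2n^5+2)^J=e^{o(n)}$ nonrandom pairs $(\gamma,\kappa)$.

For a fixed pair, Markov's inequality and (S2) bound the probability of (S7) by
$$(n+1)\exp(C\eta^{1/2}n-n\rho)\prod_iE_*\exp\{K_i-\theta(Z_i-1/2)(X_i-R_i)\}.$$
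Under $P_*$, $Z_i$ is a fair coin independent of the unit exponential $X_i$. Each expectation is therefore the integral in Lemma 2, and is at most one. Summing over the pairs and letting $\eta\to0$ completes the proof. □

We turn to the lower bounds on $\mathrm{pr}(\mathscr M_n)$.

LEMMA 3: *Let $p\geqslant1/2$ and $\theta>1$. There is a Lipschitz function $g$ on $[0,\infty)$, with $g(0)=0$ and with $g'\geqslant0$ continuous except at one point, such that*
$$\mathcal J(g)=\int_0^\infty e^{-x}[\psi\{\theta g(x)\}-\phi\{g'(x)\}]\,dx>0.$$

*Proof.* Let $\Psi(y)=p(y-1+e^{-y})$ and $s=\Psi'=p(1-e^{-y})$. Then
$$\psi=\Psi+s+\log(1-s).$$
Let $y(x)$ solve $y'=s(y)/\{1-s(y)\}$ on the real line, with $y(0)=1$. We have $0<y'\leqslant p/q$. Since $y'=py+O(y^2)$ near $y=0$, the product $y(x)e^{-px}$ has a finite positive limit as $x\to-\infty$.

Along this solution $\psi(y)-\phi(y')=\Psi(y)-s(y)y'$, so that
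$$\int_{x_0}^\infty e^{-x}\{\psi(y)-\phi(y')\}\,dx=e^{-x_0}\Psi\{y(x_0)\}\geqslant0.$$
Take $g(x)=xy(x_0)$ for $x\leqslant1$ and $g(x)=y(x_0+x-1)$ for $x>1$. The function $\psi$ is convex and nonnegative with $\psi(0)=0$, so $\psi(\theta y)\geqslant\theta\psi(y)$. Also $\phi(v)\leqslant v^2/2$ for $v\geqslant0$. Hence
$$e^{-x_0}\mathcal J(g)\geqslant-\frac12e^{-x_0}y(x_0)^2+\frac{\theta-1}{e}\int_{x_0}^\infty e^{-x}\psi\{y(x)\}\,dx.$$

Let $x_0\to-\infty$. If $p>1/2$, the first term tends to zero and the second increases to a positive limit. If $p=1/2$, the first term is bounded and the second diverges, because $\psi(y)\sim y^2/8$ as $y\to0$. □

In the next lemma follow-up stops at $\tau\leqslant\infty$, and $\Delta=I(T\leqslant\tau)$. We write KL for the Kullback–Leibler distance between laws of a single observation.

LEMMA 4: *Assume Conditions (A) and (C) to (E). Let $Q$ be a law for $(Z,W,T\wedge\tau,\Delta)$, with $\log(dQ/dP)$ integrable under $Q$, such that:*

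*(i) $W$ has its true law and, given $W$ alone, $T$ has cumulative hazard $AH(t)$, with $H$ continuous and strictly increasing;*

*(ii) $\xi=Q(Z=1\mid W,T\wedge\tau,\Delta)$ is bounded away from $0$ and $1$ on $\{T\leqslant t_0\}$, for some $t_0\in(0,\tau)$;*

*(iii) $E_Q(\xi)=p$ and $E_Q(\xi M)=0$, where $M=\Delta-AH(T\wedge\tau)$.*

*Then $\mathrm{pr}(\mathscr M_n)\geqslant\exp\{-n\,\mathrm{KL}(Q\|P)-o(n)\}$.*

*Proof.* Draw $n$ independent observations from $Q$. Repair the sample so that $\sum_iZ_i=np$, by changing the first $|\sum_iZ_i-np|=O_p(n^{1/2})$ surplus labels among the subjects with $T_i\leqslant t_0$. We show that GIC omits $Z$ on the repaired sample with probability tending to one.

Let $\hat H$ be the Breslow estimator at $b_0=(0,\gamma_0)$, which does not involve the labels. We claim that
$$\sum_i|\hat H(T_i\wedge\tau)-H(T_i\wedge\tau)|=O_p(n^{1/2}).$$
For $\tau<\infty$ this follows from uniform root-$n$ consistency (Andersen & Gill, 1982). For $\tau=\infty$, condition on the $W_i$ and on the order of the failures. The spacings of the ordered values $H(T_{(j)})$ are then independent exponentials whose means are the jumps of $\hat H$. Therefore $E\{\hat H(T_{(j)})-H(T_{(j)})\}^2\leqslant C/(n-j+1)$, and summing the square roots proves the claim.

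By (i) and (iii), the vectors $(Z_i,W_i)M_i$ are centred before the repair. The $M_i$ of the repaired subjects are bounded. It follows that $\nabla\ell_n(b_0)=O_p(n^{1/2})$.

Each failure before $t_0/2$ contributes a weighted covariance matrix to $-\nabla^2\ell_n$. With probability tending to one, and uniformly on $\mathscr B$, this matrix is at least a constant times the sample covariance of $(Z_i,W_i)$ among subjects with $t_0/2<T_i\leqslant t_0$. That sample covariance has a positive definite limit by (i), (ii) and Condition (E). Thus
$$\ell_n(b)-\ell_n(b_0)\leqslant O_p(n^{1/2})\|b-b_0\|-cn\|b-b_0\|^2,\qquad b\in\mathscr B.$$
Relative to $b_0$, every model gains at most $O_p(1)$, and a model that misses a nonzero component of $\gamma_0$ loses an amount of order $n$. By Condition (D), GIC selects the support of $\gamma_0$ with probability tending to one.

Fix $\eta>0$. Let $\mathscr G$ be the event that the repair succeeds with at most $n^{2/3}$ changes, the repaired sample lies in $\mathscr M_n$, and $\sum_i\log(dQ/dP)\leqslant n\{\mathrm{KL}(Q\|P)+\eta\}$ for the original sample. Then $Q(\mathscr G)\to1$, so eventually
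$$P(\mathscr G)\geqslant\tfrac12\exp[-n\{\mathrm{KL}(Q\|P)+\eta\}].$$
On $\mathscr G$ the repair alters only labels, is at most $(n+1)^{n^{2/3}}$-to-one, and changes the $P$-density by a factor of at most $C^{n^{2/3}}$. Hence
$$\mathrm{pr}(\mathscr M_n)\geqslant P\Big(\mathscr M_n,\ \sum_iZ_i=np\Big)\geqslant e^{-o(n)}P(\mathscr G).$$
Letting $\eta\to0$ proves the lemma. □

*Proof of Theorem 4.* Lemma 4 with $Q=P_*$ gives the first assertion, since $\mathrm{KL}(P_*\|P)=\rho$. For the second, we construct a law $Q$ satisfying Lemma 4 with $\mathrm{KL}(Q\|P)<\rho$.

Take $g$ from Lemma 3 and extend it by zero to the negative axis. Let $a>0$ be the essential infimum of $A$. Let $R$ be a unit exponential independent of $W$, and put $S=R/A$. For a large constant $t$, define
$$T=S+g\{a(S-t)\}/a,\qquad G=A(T-S)=X-R.$$
Then (i) holds with $M=1-R$. The log density ratio of $T$ given $W$, relative to $P_*$, is $G-\log[1+g'\{a(S-t)\}]$. Integration by parts shows that its mean is $E\,\phi[g'\{a(S-t)\}]$.

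Suppose that $\xi$ satisfies
$$E(\xi-p)=E\{(\xi-p)R\}=0.\tag{S8}$$
Then (iii) holds. Writing kl for the distance between Bernoulli laws, (S1) gives
$$\mathrm{KL}(Q\|P)-\rho=E\,\phi[g'\{a(S-t)\}]+E\{\mathrm{kl}(\xi\|p)+\theta(\xi-p)G\}.\tag{S9}$$

On $\{S>t\}$, take $\xi=pe^{-\theta G}/(q+pe^{-\theta G})$. The second integrand in (S9) then equals $-\psi(\theta G)$. Let $\varepsilon_t=Q(S>t)\leqslant e^{-at}$. Given $S>t$, the variable $A(S-t)$ is a unit exponential independent of $W$. Moreover the bounded ratio $A/a$ tends to one in conditional probability as $t\to\infty$, because the conditioning reweights the law of $A$ by $e^{-At}$. By dominated convergence, the event $\{S>t\}$ contributes $-\varepsilon_t\{\mathcal J(g)+o(1)\}$ to (S9). It contributes $O(t\varepsilon_t)$ to each expectation in (S8).

On $\{1<S\leqslant t\}$ take $\xi=p$, and on $\{S\leqslant1\}$ take $\xi=p+v_0+v_1R$. On the latter event $R$ is bounded, and the Gram matrix of $(1,R)$ is nonsingular and free of $t$. So (S8) has a solution with $v_0,v_1=O(t\varepsilon_t)$, and (ii) holds with $t_0=1$ for large $t$. Since $G=0$ on this event, it contributes $O(t^2\varepsilon_t^2)=o(\varepsilon_t)$ to (S9).

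Thus (S9) is negative for large $t$, and Lemma 4 completes the proof. □

*Proof of Theorem 5.* Define a law $P_\tau$ for the censored observation by $dP_\tau/dP_*=\exp(\rho_\tau-\rho\Delta)$. Under $P_\tau$ the covariate $Z$ is inactive, and the cumulative hazard on $[0,\tau]$ is
$$H(t)=-\rho_\tau-\log\{e^{-\rho-t}+(1-e^{-\rho})e^{-\tau}\}.$$
In place of (S1) we have
$$\log(dP/dP_\tau)=-\rho_\tau+(Z-p)V,\qquad V=\beta_0\Delta-\theta(T\wedge\tau).$$
The variable $V$ is bounded, and $|\sum_i(Z_i-p)V_i|\leqslant(\beta_0+\theta\tau)\,n\,\mathrm{KS}_n$. The proof of Theorem 1 therefore applies with $P_\tau$ in place of $P_*$, and no truncation is needed.

Let $M=\Delta-H(T\wedge\tau)$, and let $V^\perp$ be the residual of $V$ after projection on $1$ and $M$ in $L_2(P_\tau)$. This residual is bounded. It is nonzero, because on $\{\Delta=1\}$ the variable $V$ is a nonconstant affine function of $T$, whereas $H$ is strictly concave.

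Let $Q$ give $(T\wedge\tau,\Delta)$ its law under $P_\tau$, and take $\xi=p+\varepsilon V^\perp$. For small $\varepsilon>0$ the conditions of Lemma 4 hold, and
$$\mathrm{KL}(Q\|P)=\rho_\tau-\varepsilon E\{(V^\perp)^2\}+O(\varepsilon^2)<\rho_\tau.$$
This proves the strict inequality. □
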